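\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\title{The pseudo-Siggers criterion for saturated structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\newcommand{\sA}{\mathbb{A}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\sD}{\mathbb{D}}
\newcommand{\sG}{\mathbb{G}}
\newcommand{\sH}{\mathbb{H}}
\newcommand{\sK}{\mathbb{K}}
\newcommand{\sM}{\mathbb{M}}
\newcommand{\sW}{\mathbb{W}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\tc}{\mathbf{c}}
\newcommand{\tu}{\mathbf{u}}
\newcommand{\tv}{\mathbf{v}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1}:}

\begin{document}

\begin{abstract}
Barto and Pinsker showed that an $\omega$-categorical model-complete core fails to primitively positively interpret all finite structures with parameters precisely when it has a $6$-ary pseudo-Siggers polymorphism. We extend this criterion to all saturated structures, assuming neither $\omega$-categoricity nor the core property. A saturated structure fails to interpret all finite structures in this way if and only if no stabilizer of its polymorphism clone has a homomorphism to the projections, if and only if no stabilizer has a continuous one, and if and only if it has polymorphisms with $\alpha s(r,a,r,e)\approx\beta s(a,r,e,a)$ for which $\beta$ and $x\mapsto s(x,x,x,x)$ are elementary embeddings.

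The theorem applies directly to every countable $\omega$-categorical structure, core or not. It applies to an arbitrary relational structure after passing to an elementary extension.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

A relational structure $\sA$ in a finite signature defines a Constraint Satisfaction Problem, $\CSP(\sA)$, which asks whether a given primitive positive (pp-) sentence is true in $\sA$. The usual way to show that this problem is hard is to pp-interpret all finite structures in $\sA$ or in a closely related structure. It is therefore important to know what the absence of such an interpretation tells us about $\sA$.

For finite structures and for $\omega$-categorical cores, the answer is an identity satisfied by polymorphisms. We show that there is an answer of the same form for every saturated structure. Most definitions are collected in Section~\ref{sect:notation}; for background we refer to \cite{Bod21} and \cite{Hod93}.

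Structures in this article may have any cardinality and any relational signature, except that $\omega$-categorical structures are understood to be at most countable.

\subsection{Interpretations and hardness}
The structure
\[
\sM=(\{0,1\};\{(1,0,0),(0,1,0),(0,0,1)\})
\]
has an NP-complete CSP and pp-interprets every finite structure (see \cite{Bod21}). Since interpretations compose, $\sA$ pp-interprets all finite structures with parameters if and only if it pp-interprets $\sM$ with parameters. For a finite core, this property implies NP-completeness of the CSP, and its failure implies solvability in polynomial time \cite{Bul17,Zhu20}. Bodirsky and Pinsker conjectured the same for the cores of reducts of finitely bounded homogeneous structures (see \cite{BPP21}).

\subsection{The algebraic approach}
Write $\Pol(\sA)$ for the polymorphism clone of $\sA$, and $\Pol(\sA,\tc)$ for its stabilizer by a finite tuple $\tc$. Let $\Proj=\Pol(\sM)$ be the clone of projections on $\{0,1\}$. In the $\omega$-categorical case, interpretations are governed by the topology of these clones.

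\begin{theorem}[\cite{BP15}]\label{thm:birkhoff}
An $\omega$-categorical structure $\sA$ pp-interprets all finite structures with parameters if and only if some stabilizer $\Pol(\sA,\tc)$ has a continuous clone homomorphism to $\Proj$.
\end{theorem}

For cores, Barto and Pinsker replaced the topological condition by an identity modelled on that of Siggers \cite{Sig10}.

\begin{theorem}[\cite{BP16,BP20}]\label{thm:BP}
For an $\omega$-categorical core $\sA$, the following are equivalent.
\begin{itemize}
\item No stabilizer of $\Pol(\sA)$ has a continuous clone homomorphism to $\Proj$.
\item No stabilizer of $\Pol(\sA)$ has a clone homomorphism to $\Proj$.
\item There are $s,\alpha,\beta\in\Pol(\sA)$ such that
\begin{equation}\label{eq:six}
\alpha s(x,y,x,z,y,z)\approx\beta s(y,x,z,x,z,y).
\end{equation}
\end{itemize}
\end{theorem}

Both hypotheses enter the proof through the orbits of the automorphism group. There are finitely many in each arity, which permits an induction, and in a core they are pp-definable.

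Several later results vary the identity while keeping orbits as the basic tool. Gillibert, Jonu\v{s}as and Pinsker \cite{GJP19} compared identities of this shape. Barto, Bodor, Kozik, Mottet and Pinsker \cite{BBKMP23} treated those given by non-bipartite graphs; their structural theorem needs only finitely many orbits of pairs, but adds the orbits to the structure. Brunar, Kozik, Nagy and Pinsker \cite{BKNP25} obtained the identity
\begin{equation}\label{eq:four}
\alpha s(r,a,r,e)\approx\beta s(a,r,e,a),
\end{equation}
which was proposed in \cite{BP16} by analogy with \cite{KMM14}. They assume that an $\omega$-categorical structure, expanded by all unions of two orbits of tuples, does not pp-construct every finite structure. In another direction, Karl and Pinsker \cite{KP26} proved that all clone homomorphisms $\Pol(\sA)\to\Proj$ are continuous when $\sA$ is a reduct of a homogeneous Ramsey structure in a finite relational signature. Their theorem does not require a core.

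Less is known outside $\omega$-categoricity. Bodirsky, Hils and Martin \cite{BHM12} described pp-definability in highly saturated elementary extensions by means of infinitary polymorphisms, and derived a hardness criterion in the case where these are all essentially unary. For idempotent clones on arbitrary sets, Ol\v{s}\'ak \cite{Ols17} found a weakest non-trivial system of identities, but Kazda \cite{Kaz19} showed that no single linear identity has this property. In particular the identities of Siggers do not.

\subsection{The result}
We replace both hypotheses of Theorem~\ref{thm:BP} by a saturation assumption, which puts no restriction on the first-order theory. The precise notion, that of a \emph{sufficiently saturated} structure, is defined in Section~\ref{sect:saturation}. It includes all finite, all $\omega$-categorical and all saturated structures, and every structure has a sufficiently saturated elementary extension.

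An operation $s$ in a clone is a \emph{pseudo-Siggers operation} of arity $6$ or $4$ if it satisfies \eqref{eq:six} or \eqref{eq:four}, respectively, for some unary $\alpha,\beta$ in that clone. We call a pseudo-Siggers operation in $\Pol(\sA)$ \emph{elementary} if $x\mapsto s(x,\dots,x)$ is an elementary embedding of $\sA$ into itself and $\beta$ can be chosen to be one too.

\begin{theorem}\label{thm:main}
Let $\sA$ be a sufficiently saturated structure and let $m\in\{4,6\}$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sA$ does not pp-interpret all finite structures with parameters.
\item[(ii)] No stabilizer $\Pol(\sA,\tc)$ has a continuous clone homomorphism to $\Proj$.
\item[(iii)] No stabilizer $\Pol(\sA,\tc)$ has a clone homomorphism to $\Proj$.
\item[(iv)] Every stabilizer $\Pol(\sA,\tc)$ contains an $m$-ary pseudo-Siggers operation.
\item[(v)] $\Pol(\sA)$ contains an elementary $m$-ary pseudo-Siggers operation.
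\end{itemize}
\end{theorem}

All endomorphisms of a core are elementary, so Theorem~\ref{thm:BP} is a special case, and it holds with \eqref{eq:four} in place of \eqref{eq:six}. The equivalence of (i) and (ii) extends Theorem~\ref{thm:birkhoff}. The interpretations in (i) are ordinary ones, given by finite formulas and finitely many parameters, and all polymorphisms are finitary.

To our knowledge, the equivalence of (ii) and (iii) is new already for general $\omega$-categorical structures. It shows, for each such $\sA$, that a clone homomorphism $\Pol(\sA)\to\Proj$ yields a continuous one on some stabilizer of $\Pol(\sA)$ itself. This settles the version with parameters of the continuity question of \cite{BPP21}. Passing to the core would not suffice here: a structure can satisfy (i)--(v) while its core does not, as we recall in Section~\ref{sect:disc}.

Condition (i) depends only on the theory of $\sA$, so we also obtain a statement with no hypothesis on the structure.

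\begin{corollary}\label{cor:all}
For every relational structure $\sA$, exactly one of the following holds.
\begin{itemize}
\item $\sA$ pp-interprets all finite structures with parameters.
\item Some elementary extension of $\sA$ has an elementary $4$-ary pseudo-Siggers polymorphism.
\end{itemize}
If $\sA$ and its signature are countable, then the extension can be chosen countable.
\end{corollary}

\subsection{Outline and proof strategy}
As in \cite{Sig10,BP16}, identities are derived from a statement about loops in graphs. After fixing notation in Section~\ref{sect:notation}, we prove such a pseudoloop lemma in Section~\ref{sect:loop}, with inclusion of pp-types taking the place of equality of orbits. Restricting a minimal counterexample to neighbourhoods, and studying homomorphisms from powers of the triangle, are ideas from \cite{HN90,Bul05,BP16}. The proof in \cite{BP16} also factors and enlarges the graph until these processes stop, which relies on having finitely many orbits. We instead cover the graph by finitely many independent sets whose preimages in every power of the triangle are subcubes. A counting argument then singles out a coordinate from which $\sM$ can be interpreted.

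Section~\ref{sect:main} turns pseudoloops into polymorphisms and passes from arity $6$ to arity $4$. The latter step uses the classical colouring of arc digraphs by sets of colours \cite{HE72,PR81}. Digraphs of walks in a clique were used to compare identities without outer unary operations by Ol\v{s}\'ak \cite{Ols20}. Section~\ref{sect:disc} contains further consequences and examples concerning the hypotheses.

\section{Definitions and Notation}\label{sect:notation}

The domain of a structure $\sA$ is denoted by $A$, and $[n]=\{1,\dots,n\}$. A \emph{digraph} $(V;\to)$ has one binary relation, and is a \emph{graph} if this relation is symmetric. The complete loopless graph on $[3]$ is $\sK_3$. A \emph{triangle} in a digraph is the image of a homomorphism from $\sK_3$. In a power of $\sK_3$, two tuples are adjacent when they differ in every coordinate. A set of vertices is \emph{independent} if it contains no edge.

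\subsection{pp-formulas and interpretations}
A \emph{pp-formula} is built from atomic formulas, including equalities, by conjunction and existential quantification. For a finite tuple $\tc=(c_1,\dots,c_n)$, we write $(\sA,\tc)$ for the expansion of $\sA$ by the unary relations $\{c_i\}$. The phrase \emph{with parameters} refers to some such expansion; otherwise definitions are without parameters. We regard relations on $A^d$ as relations on $A$. A digraph is \emph{pp-definable} in $\sA$ if its vertex set is a pp-definable subset of some $A^d$ and its edge relation is pp-definable.

A \emph{pp-interpretation} of $\sB$ in $\sA$ is a surjection from a pp-definable set $S\subseteq A^d$ onto $B$ under which equality and the relations of $\sB$ have pp-definable preimages.

For $x,y\in A^d$ we write $x\le y$ if every pp-formula that holds for $x$ also holds for $y$. This is a preorder. It depends on the structure: $x\le y$ in $(\sA,\tc)$ means that $(x,\tc)\le(y,\tc)$ in $\sA$.

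\subsection{Cores, clones and topology}
A map $A\to A$ is an \emph{elementary embedding} if it preserves all first-order formulas. By a \emph{core} we mean a model-complete core, that is, a structure whose endomorphisms are all elementary.

The clone $\Pol(\sA)$ consists of the homomorphisms $\sA^n\to\sA$ for $n\geq 1$, called \emph{polymorphisms}. They act on tuples coordinatewise and preserve all pp-definable relations. A \emph{clone homomorphism} preserves arities, projections and composition, and hence identities. Continuity refers to pointwise convergence. Thus a map $\xi$ to $\Proj$ is continuous if for each $f$ there is a finite set of arguments such that $\xi(g)=\xi(f)$ for all $g$ agreeing with $f$ on that set.

\subsection{Saturation}\label{sect:saturation}
We call $\sA$ \emph{sufficiently saturated} if it has the following property. Let $\Sigma$ be a set of first-order formulas which together have at most $|A|+\aleph_0$ free variables and finitely many parameters from $A$. If every finite subset of $\Sigma$ is satisfiable in $\sA$, then so is $\Sigma$.

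This property survives forgetting relations and passing to $(\sA,\tc)$. The next lemma is standard; its last part is the construction of special models \cite[Chapter~10]{Hod93}.

\begin{lemma}\label{lem:saturation}
Finite, $\omega$-categorical and saturated structures are sufficiently saturated. Every structure has a sufficiently saturated elementary extension.
\end{lemma}
\begin{proof}
For finite $A$, use the compactness of the powers of $A$. In a $\kappa$-saturated structure with $\kappa$ infinite, a finitely satisfiable set of formulas with at most $\kappa$ variables and fewer than $\kappa$ parameters is satisfiable: extend it to a complete type and realize the variables one at a time. This covers saturated structures, which include the countable $\omega$-categorical ones.

For infinite $\sA$, let $\sB$ be the union of an elementary chain $\sA=\sA_0\preceq\sA_1\preceq\cdots$ in which $\sA_{n+1}$ is $|A_n|^+$-saturated. Given a finitely satisfiable $\Sigma$ for $\sB$, extend it to a complete type $p$ over its parameters, which lie in some $A_{n_0}$. Write the set of variables as an increasing union of sets $Y_n$ with $|Y_n|\le|A_n|$. For $n=n_0,n_0+1,\dots$, realize the restriction of $p$ to $Y_n$ in $\sA_{n+1}$, extending the previous realization. The union realizes $p$ in $\sB$.
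\end{proof}

\subsection{The digraphs of the identities}\label{sect:digraphs}
Both \eqref{eq:six} and \eqref{eq:four} have the form $\alpha s(\tu)\approx\beta s(\tv)$, where $\tu$ and $\tv$ are $m$-tuples of variables. Let $\sH_m$ be the digraph on the set $H_m$ of these variables with edges $u_i\to v_i$ for $i\in[m]$. Then $\sH_6\cong\sK_3$, while $\sD:=\sH_4$ has the edges
\[
r\to a,\qquad a\to r,\qquad r\to e,\qquad e\to a.
\]
For a map $\sigma$ defined on $H_m$, we write $\sigma\tu$ for $(\sigma(u_1),\dots,\sigma(u_m))$, and similarly $\sigma\tv$.

\section{The Pseudoloop Lemma}\label{sect:loop}

\begin{definition}
A \emph{pseudoloop} of a digraph that is pp-definable in $\sA$ is an edge $x\to y$ with $x\le y$. An edge $x\to y$ \emph{leaves} a set $X$ if $x\in X$ and $y\notin X$. A family of sets of vertices \emph{separates} a digraph if every edge leaves some member of the family.
\end{definition}

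If $\sA$ is sufficiently saturated, then a pp-definable digraph without pseudoloops is separated by finitely many pp-definable sets. Indeed, the formula $x\to y$ together with the implications $\varphi(x)\Rightarrow\varphi(y)$, for all pp-formulas $\varphi$, is unsatisfiable, and hence so is a finite part of this set.

Given a finite separating family, define the \emph{colour} $U_x$ of a vertex $x$ as the intersection of the members containing $x$. If there are none, $U_x$ is the whole vertex set. There are finitely many colours, and for every vertex $x$,
\begin{equation}\label{eq:colour}
x\in U_x,\quad\text{and there is no edge from $x$ to an element of $U_x$.}
\end{equation}

\begin{lemma}[The pseudoloop lemma]\label{lem:loop}
Let $\sA$ be sufficiently saturated, and let $\sG$ be a digraph that is pp-definable in $\sA$ and contains a triangle. Then $\sG$ has a pseudoloop, or $\sA$ pp-interprets $\sM$ with parameters.
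\end{lemma}

\begin{proof}
Suppose that $\sG$ has no pseudoloop. Fix a finite separating family of pp-definable sets, and the resulting colours.

\step{0} Among the pp-definable sets of vertices containing a triangle, choose a set $Y$ whose elements have the fewest different colours. Replace $\sG$ by the graph formed by the vertices and edges of the triangles inside $Y$. This graph is pp-definable, and each of its vertices and edges lies in a triangle. Let $V\subseteq Y$ be its vertex set, and for $Z\subseteq V$ let $N(Z)$ be the set of vertices with a neighbour in $Z$. We keep the original colours. By the choice of $Y$,
\begin{equation}\label{eq:minimal}
\text{a pp-definable subset of $V$ containing a triangle has vertices of all colours occurring in $V$.}
\end{equation}

\step{1} We cover $V$ by independent sets. Let $U_1,\dots,U_k$ be the colours occurring in $V$, and put $X_j=U_j\cap V$. The set $X_j$ is pp-definable and contains all vertices of $V$ of colour $U_j$. In particular, $X_1,\dots,X_k$ cover $V$.

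By \eqref{eq:colour}, no vertex of $N(X_j)$ has colour $U_j$. So $N(X_j)$ contains no triangle, by \eqref{eq:minimal}. An edge inside $X_j$ would lie in a triangle, and all three vertices of that triangle would belong to $N(X_j)$. Hence $X_j$ is independent.

\step{2} We enlarge these sets. Put $Z_{j,0}=X_j$, and let $Z_{j,t+1}$ be the set of vertices that form a triangle with two elements of $N(Z_{j,t})$. Each $Z_{j,t}$ is pp-definable. Since every vertex lies in a triangle, $Z_{j,t}\subseteq Z_{j,t+1}$.

We show by induction on $t$ that $N(Z_{j,t})\cap X_j=\emptyset$. For $t=0$ this is Step~1. If it holds for $t$, then $N(Z_{j,t})$ misses the colour $U_j$ and so contains no triangle. It is therefore disjoint from $Z_{j,t+1}$. Thus no edge joins $Z_{j,t+1}$ to $Z_{j,t}$, and as $X_j\subseteq Z_{j,t}$, the claim holds for $t+1$.

The argument also shows that every $Z_{j,t}$ is independent. So the sets $Z_j=\bigcup_t Z_{j,t}$ are independent and cover $V$, and
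\begin{equation}\label{eq:closed}
\text{a vertex forming a triangle with two elements of $N(Z_j)$ belongs to $Z_j$.}
\end{equation}
The sets $Z_j$ need not be definable.

\step{3} A \emph{cube} is a homomorphism $g\colon\sK_3^L\to\sG$, where $L$ is a non-empty finite set. Put $Q_j(g)=g^{-1}(Z_j)$. We claim that if $Q=Q_j(g)$ has an element $x$, then
\begin{equation}\label{eq:subcube}
Q=\{z\in[3]^L : z_i=x_i\text{ for all }i\in I\}
\end{equation}
for some non-empty $I\subseteq L$.

First let $x,x'\in Q$, and let $z$ agree with $x$ in all coordinates where $x$ and $x'$ agree. We show that $z\in Q$. For $i\in L$, write $[3]\setminus\{z_i\}=\{b,b'\}$. One of the two choices $(y_i,y_i')=(b,b')$ and $(y_i,y_i')=(b',b)$ gives $y_i\ne x_i$ and $y_i'\ne x_i'$, for otherwise $x_i=x_i'\in\{b,b'\}$, contrary to the choice of $z$. Now $z,y,y'$ form a triangle, $y$ is adjacent to $x$, and $y'$ is adjacent to $x'$. By \eqref{eq:closed}, $z\in Q$.

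Next fix $x\in Q$, and choose $x'\in Q$ so that $J=\{i:x_i\ne x_i'\}$ is as large as possible. By the previous paragraph, $Q$ contains every tuple agreeing with $x$ outside $J$. Suppose that some $x''\in Q$ differs from $x$ at a coordinate $i\notin J$. Take $z$ agreeing with $x$ outside $J$ and differing from $x''$ everywhere on $J$. Then $z$ and $x''$ belong to $Q$ and differ everywhere on $J\cup\{i\}$. Hence $Q$ contains every tuple that agrees with $z$, and so with $x$, outside $J\cup\{i\}$. This contradicts the choice of $J$. So \eqref{eq:subcube} holds for $I=L\setminus J$. Finally, $I\neq\emptyset$ because $Z_j$ is independent.

The set $I$ consists of the coordinates on which $Q$ is constant, and we denote it by $I_j(g)$. If $Q_j(g)=\emptyset$, we put $I_j(g)=\emptyset$.

\step{4} For $n\ge1$, an \emph{$n$-extension} of a cube $g\colon\sK_3^L\to\sG$ is a homomorphism $h\colon(\sK_3^L)^n\to\sG$ with $h(x,\dots,x)=g(x)$ for all $x$. It is itself a cube, with coordinate set $[n]\times L$. We have $x\in Q_j(g)$ if and only if $(x,\dots,x)\in Q_j(h)$. If $Q_j(g)\ne\emptyset$, it follows from \eqref{eq:subcube} that the projection $[n]\times L\to L$ maps $I_j(h)$ onto $I_j(g)$. In all cases, $|I_j(h)|\ge|I_j(g)|$.

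Cubes exist because $\sG$ contains a triangle. Choose a cube $g\colon\sK_3^L\to\sG$ maximizing
\[
\sum_{j=1}^k\min(|I_j(g)|,k),
\]
an integer that is at most $k^2$. The sets $Q_j(g)$ cover $[3]^L$, and each non-empty one has density $3^{-|I_j(g)|}$. Since $k\cdot3^{-k}<1$, there is a $j$ with $0<|I_j(g)|<k$.

From now on $g$ and $j$ are fixed, and all extensions are extensions of $g$. No summand decreases on passing to an extension $h$, so maximality gives $|I_j(h)|=|I_j(g)|$. Thus the projection maps $I_j(h)$ bijectively onto $I_j(g)$.

\step{5} Fix $i\in I_j(g)$ and $p^0\in Q_j(g)$, and let $p^1$ differ from $p^0$ exactly in the coordinate $i$. By Step~4, for each $n$-extension $h$ there is a unique $\ell(h)\in[n]$ with $(\ell(h),i)\in I_j(h)$. For $\varepsilon\in\{0,1\}^n$, write
\[
h[\varepsilon]=h(p^{\varepsilon_1},\dots,p^{\varepsilon_n}).
\]
Since $(p^0,\dots,p^0)\in Q_j(h)$, equation \eqref{eq:subcube} shows that $h[\varepsilon]\in Z_j$ if and only if $\varepsilon_{\ell(h)}=0$.

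Let $S=\{h[01]:h\text{ is a $2$-extension}\}$. This set contains $h[\varepsilon]$ for every $n$-extension $h$ and every $\varepsilon$, because $(x_0,x_1)\mapsto h(x_{\varepsilon_1},\dots,x_{\varepsilon_n})$ is a $2$-extension. Define $\nu\colon S\to\{0,1\}$ to be $0$ on $S\cap Z_j$ and $1$ elsewhere. Then
\begin{equation}\label{eq:nu}
\nu(h[\varepsilon])=\varepsilon_{\ell(h)}.
\end{equation}
In particular, $b_0=g(p^0)$ and $b_1=g(p^1)$ belong to $S$, with $\nu(b_0)=0$ and $\nu(b_1)=1$.

\step{6} An $n$-extension can be represented by the finite tuple of its values. For each $n$, the set of these tuples is pp-definable with the values of $g$ as parameters. Hence so is $S$.

For every $2$-extension $h$, exactly one of $h[01]$ and $h[10]$ lies in $Z_j$. So the conditions that $h$ is a $2$-extension and that $h[01],h[10]\notin Z_{j,t}$ for all $t$ cannot be satisfied together. By saturation, there is a single $t$ such that for every $2$-extension $h$, one of $h[01]$ and $h[10]$ lies in $Z_{j,t}$. It must be the one that lies in $Z_j$. Therefore
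\begin{equation}\label{eq:uniform}
\nu^{-1}(0)=S\cap Z_{j,t}.
\end{equation}

\step{7} We show that $\nu$ is a pp-interpretation of $\sM$ with parameters. Let $E(u,v)$ hold if there is a $4$-extension $h$ with
\[
u=h[0011],\qquad v=h[0101],\qquad h[0110]\in Z_{j,t}.
\]
This relation on $S$ is pp-definable with parameters. By \eqref{eq:nu}, the last condition forces $\ell(h)\in\{1,4\}$. Hence $E(u,v)$ implies $\nu(u)=\nu(v)$.

Conversely, every $u=h[01]\in S$ satisfies $E(u,b_{\nu(u)})$. If $\nu(u)=0$, use the $4$-extension $(x_1,\dots,x_4)\mapsto h(x_1,x_3)$, whose values at $0011$, $0101$, $0110$ are $u$, $b_0$, $u$. If $\nu(u)=1$, use $(x_1,\dots,x_4)\mapsto h(x_2,x_4)$, whose values there are $u$, $b_1$, $h[10]$. In both cases the third value lies in $Z_{j,t}$ by \eqref{eq:uniform}. It follows that the kernel of $\nu$ is defined by
\[
\theta(u,v):\Longleftrightarrow\exists w\;(E(u,w)\wedge E(v,w)).
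\]

Finally, consider the triples $(u_1,u_2,u_3)$ for which there is a $3$-extension $h$ with
\[
\theta(u_1,h[100])\wedge\theta(u_2,h[010])\wedge\theta(u_3,h[001]).
\]
They form a relation that is pp-definable with parameters. By \eqref{eq:nu}, exactly one entry of such a triple has $\nu$-value $1$. Every triple in $S^3$ with this property occurs: if the entry is $u_l$, take $h(x_1,x_2,x_3)=g(x_l)$. We have thus defined the preimage of the relation of $\sM$.
\end{proof}

\section{Proof of the main result}\label{sect:main}

We first show how pseudoloops produce pseudo-Siggers operations, which gives the theorem in arity $6$. The $6$-ary operation is then used to find pseudoloops in all pp-definable digraphs that receive a homomorphism from $\sD$. In the next two lemmas, $m\in\{4,6\}$, and $\tu,\tv$ are as in Section~\ref{sect:digraphs}.

\begin{lemma}\label{lem:outer}
Let $\sA$ be sufficiently saturated and let $s\in\Pol(\sA)$ be $m$-ary. There are an endomorphism $\alpha$ and an elementary embedding $\beta$ with $\alpha s(\tu)\approx\beta s(\tv)$ if and only if
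\begin{equation}\label{eq:types}
s(\sigma\tu)\le s(\sigma\tv)\quad\text{for all $d\ge1$ and all $\sigma\colon H_m\to A^d$.}
\end{equation}
\end{lemma}
\begin{proof}
The identity implies \eqref{eq:types}, because $\alpha$ preserves pp-formulas and $\beta$ reflects them.

For the converse, take variables $y_b$ and $z_b$ for $b\in A$, standing for $\alpha(b)$ and $\beta(b)$. Let $\Sigma$ consist of the atomic formulas saying that $b\mapsto y_b$ is an endomorphism, the formulas saying that $b\mapsto z_b$ is elementary, and the equations $y_{s(\sigma\tu)}=z_{s(\sigma\tv)}$ for all $\sigma\colon H_m\to A$. It suffices to satisfy a finite subset of $\Sigma$. Let its equations come from $\sigma_1,\dots,\sigma_d$, and set $z_b=b$ for all $b$.

Let $\varphi(w_1,\dots,w_d)$ be the pp-formula saying that there are values of the $y_b$ which satisfy the finitely many endomorphism conditions and $y_{s(\sigma_i\tu)}=w_i$ for all $i$. The choice $y_b=b$ shows that $\varphi$ holds for $(s(\sigma_i\tu))_{i\in[d]}$. By \eqref{eq:types} it holds for $(s(\sigma_i\tv))_{i\in[d]}$, and this gives the required values.
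\end{proof}

\begin{lemma}\label{lem:global}
Let $\sA$ be sufficiently saturated. Suppose that for every finite tuple $\tc$, every digraph that is pp-definable in $(\sA,\tc)$ and receives a homomorphism from $\sH_m$ has a pseudoloop with respect to $(\sA,\tc)$. Then $\Pol(\sA)$ contains an elementary $m$-ary pseudo-Siggers operation.
\end{lemma}
\begin{proof}
Take a variable $y_t$ for each $t\in A^m$, standing for $s(t)$. Let $\Sigma$ consist of
\begin{itemize}
\item[(a)] $R(y_{t_1},\dots,y_{t_d})$, whenever $R$ is a relation symbol and $R(t_1,\dots,t_d)$ holds in $\sA^m$;
\item[(b)] $\psi(y_{(b_1,\dots,b_1)},\dots,y_{(b_d,\dots,b_d)})$, whenever $\psi$ is first-order and $\sA\models\psi(b_1,\dots,b_d)$;
\item[(c)] $\varphi(y_{\sigma_1\tu},\dots,y_{\sigma_d\tu})\Rightarrow\varphi(y_{\sigma_1\tv},\dots,y_{\sigma_d\tv})$, for all pp-formulas $\varphi$ and all $\sigma_i\colon H_m\to A$.
\end{itemize}
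A solution of $\Sigma$ is a polymorphism $s$ that satisfies \eqref{eq:types} and for which $x\mapsto s(x,\dots,x)$ is elementary. By saturation and Lemma~\ref{lem:outer}, it suffices to satisfy an arbitrary finite $\Sigma_0\subseteq\Sigma$.

Choose a non-empty finite $F\subseteq A$ such that all indices $t$ in $\Sigma_0$ lie in $F^m$ and all maps $\sigma_i$ in $\Sigma_0$ take values in $F$. Let $\tc$ enumerate $F$. Let $T$ be the set of maps $f\colon F^m\to A$ which satisfy the formulas of type (a) in $\Sigma_0$, as well as $f(b,\dots,b)=b$ for all $b\in F$. As a set of finite tuples, $T$ is pp-definable in $(\sA,\tc)$. Hence so is the digraph on $A^{F^{H_m}}$ with the edges
\[
\bigl(f(\sigma\tu)\bigr)_{\sigma\in F^{H_m}}\;\to\;\bigl(f(\sigma\tv)\bigr)_{\sigma\in F^{H_m}}\qquad(f\in T).
\]
The $m$ projections belong to $T$, so $x\mapsto(\sigma(x))_{\sigma\in F^{H_m}}$ is a homomorphism from $\sH_m$ to this digraph. Take $f\in T$ whose edge is a pseudoloop. The assignment $y_t=f(t)$ then satisfies the formulas of type (c) in $\Sigma_0$. It satisfies those of types (a) and (b) because $f\in T$.
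\end{proof}

The passage to arity $4$ replaces vertices by sets of vertices. The resulting digraphs are no longer pp-definable, so we isolate the properties that do persist.

\begin{definition}
An \emph{ordered system} is a digraph $(V;\to)$ together with a preorder $\le$, a $6$-ary operation $s$ and a ternary operation $w$ on $V$, such that
\begin{itemize}
\item[(S1)] $s$ and $w$ preserve $\to$;
\item[(S2)] $w(x,y,z)\le s(x,y,x,z,y,z)$ and $w(x,y,z)\le s(y,x,z,x,z,y)$ for all $x,y,z\in V$;
\item[(S3)] if $x\to y$ and $x\le x'$, then $x'\to y'$ for some $y'\ge y$.
\end{itemize}
A subset of $V$ is \emph{admissible} if it is upward closed and closed under $s$ and $w$. The system is \emph{separated} if its digraph is separated by finitely many admissible sets.
\end{definition}

Finite intersections of admissible sets are admissible. In particular, the colours of a separated system are admissible. By (S1) and (S3), if $X$ is admissible, then so is
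\[
X^-=\{x\in V: x\to y\text{ for some }y\in X\}.
\]

For $n\ge0$, let $W_n$ be the set of walks $(t_0,\dots,t_n)$ in $\sK_3$. The digraph $\sW_n$ on this set has an edge $(t_0,\dots,t_n)\to(t_1,\dots,t_{n+1})$ for each walk $(t_0,\dots,t_{n+1})$. Thus $\sW_0=\sK_3$.

\begin{lemma}\label{lem:walks}
For every $n\ge0$, there is no homomorphism from $\sW_n$ to the digraph of a separated ordered system.
\end{lemma}
\begin{proof}
We use induction on $n$, for all systems at once. Suppose first that a separated system contains a triangle. Among the admissible sets containing a triangle, choose a set $Y$ whose elements have the fewest different colours. Let $x,y,z$ be a triangle in $Y$, and put $p=w(x,y,z)\in Y$. By (S1), the vertices
\[
s(x,y,x,z,y,z),\qquad s(y,x,z,x,z,y),\qquad s(z,z,y,y,x,x)
\]
form a triangle in $Y$. The first two lie in $U_p$ by (S2), so all three lie in the admissible set $Y\cap U_p^-$. By \eqref{eq:colour}, this set has no vertex of colour $U_p$. This contradicts the choice of $Y$ and settles the case $n=0$.

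Now suppose that $f$ is a homomorphism from $\sW_{n+1}$ to a separated system on $V$. We construct a separated system that receives a homomorphism from $\sW_n$. Its vertices are the non-empty subsets of $V$, with
\begin{align*}
P\to Q\quad&:\Longleftrightarrow\quad\exists p\in P\;\forall q\in Q\;(p\to q),\\
P\le Q\quad&:\Longleftrightarrow\quad\forall p\in P\;\exists q\in Q\;(p\le q).
\end{align*}
Put $s(P_1,\dots,P_6)=\{s(p_1,\dots,p_6):p_i\in P_i\text{ for all }i\}$, and define $w$ on sets in the same way.

For (S1), if $p_i$ witnesses $P_i\to Q_i$ for each $i$, then $s(p_1,\dots,p_6)$ witnesses $s(P_1,\dots,P_6)\to s(Q_1,\dots,Q_6)$, and likewise for $w$. For (S2), let $x\in P$, $y\in Q$ and $z\in R$. The element $w(x,y,z)$ lies below
\[
s(x,y,x,z,y,z)\in s(P,Q,P,R,Q,R)\quad\text{and}\quad s(y,x,z,x,z,y)\in s(Q,P,R,P,R,Q).
\]
For (S3), let $p$ witness $P\to Q$ and let $P\le P'$. Choose $p'\in P'$ with $p\le p'$. For each $q\in Q$, choose $q'\ge q$ with $p'\to q'$. The set $Q'$ of these elements satisfies $Q\le Q'$ and $P'\to Q'$.

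For each colour $U$ of the old system, the set $\{P:P\cap U\ne\emptyset\}$ is admissible in the new one. If $p$ witnesses $P\to Q$, then $P$ meets $U_p$ and $Q$ does not, by \eqref{eq:colour}. So these finitely many sets separate the new system.

Finally, for $x\in W_n$ put
\[
f'(x)=\{f(y): y\in W_{n+1}\text{ begins with }x\}.
\]
Consider an edge $x\to x'$ of $\sW_n$, given by $y\in W_{n+1}$. The walk $y$ begins with $x$, and in $\sW_{n+1}$ it has an edge to every walk beginning with $x'$. Hence $f(y)$ witnesses $f'(x)\to f'(x')$. So $f'$ is a homomorphism, contrary to the induction hypothesis.
\end{proof}

The link with $\sD$ is the familiar greedy procedure that turns a proper colouring into a maximal independent set.

\begin{lemma}\label{lem:markers}
There is a homomorphism $\sW_5\to\sD$.
\end{lemma}
\begin{proof}
Let $(t_i)_{i\in\mathbb Z}$ be a walk in $\sK_3$. We mark integers in three rounds. In round $l\in[3]$, we mark each $i$ with $t_i=l$ for which neither $i-1$ nor $i+1$ was marked in an earlier round. In the end no two consecutive integers are marked, and every unmarked integer is next to a marked one. So successive marked integers differ by $2$ or $3$.

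Label $i$ by $r$ if it is marked, by $a$ if $i+1$ is marked, and by $e$ otherwise. From one marked integer to the next, the labels read $r,a,r$ or $r,e,a,r$. Hence consecutive labels form edges of $\sD$. Whether $i$ is marked depends only on $t_{i-2},\dots,t_{i+2}$. So the label of $i$ is $\lambda(t_{i-2},\dots,t_{i+3})$ for a fixed map $\lambda\colon W_5\to\{r,a,e\}$. Every finite walk extends to one indexed by $\mathbb Z$, and therefore $\lambda$ is a homomorphism.
\end{proof}

\begin{corollary}\label{cor:directed}
Let $\sA$ be sufficiently saturated, and let $\sG$ be a digraph that is pp-definable in $\sA$ and receives a homomorphism from $\sD$. Then $\sG$ has a pseudoloop, or $\sA$ pp-interprets $\sM$ with parameters.
\end{corollary}
\begin{proof}
Suppose that $\sA$ does not pp-interpret $\sM$ with parameters. Then neither does any $(\sA,\tc)$. By Lemma~\ref{lem:loop}, the hypothesis of Lemma~\ref{lem:global} holds for $m=6$. Together with Lemma~\ref{lem:outer}, this gives a $6$-ary $s\in\Pol(\sA)$ satisfying \eqref{eq:types}.

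Equip $\sG$ with the preorder $\le$ of $\sA$, the coordinatewise action of $s$, and the operation $w(x,y,z)=s(x,y,x,z,y,z)$. Condition (S1) holds since $\sG$ is pp-definable, and (S2) follows from \eqref{eq:types}. For (S3), let $x\to y$ and $x\le x'$. If $\varphi$ is a pp-formula true for $y$, then $\exists z\,(x\to z\wedge\varphi(z))$ holds, and hence so does $\exists z\,(x'\to z\wedge\varphi(z))$. Such formulas $\varphi$ are closed under conjunction, so saturation gives one $y'$ with $x'\to y'$ satisfying all of them.

We thus have an ordered system, in which every pp-definable set of vertices is admissible. It receives a homomorphism from $\sW_5$ by Lemma~\ref{lem:markers}, so it is not separated by Lemma~\ref{lem:walks}. Therefore $\sG$ has a pseudoloop.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). Every $(\sA,\tc)$ is sufficiently saturated and does not pp-interpret $\sM$ with parameters. The hypothesis of Lemma~\ref{lem:global} therefore holds, by Lemma~\ref{lem:loop} if $m=6$ and by Corollary~\ref{cor:directed} if $m=4$. This proves (v).

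Assume (v), witnessed by $s$, and let $\delta(x)=s(x,\dots,x)$. Fix a finite tuple $\tc$. Since $\delta$ is elementary, $\tc$ and $\delta(\tc)$ satisfy the same first-order formulas. Hence the formulas in variables $(z_b)_{b\in A}$ saying that $b\mapsto z_b$ is elementary and sends $\delta(\tc)$ to $\tc$ are finitely satisfiable. Saturation gives an elementary embedding $\gamma$ with $\gamma\delta(\tc)=\tc$. Then $s'=\gamma s$ belongs to $\Pol(\sA,\tc)$. By Lemma~\ref{lem:outer}, $s$ satisfies \eqref{eq:types} in $\sA$, and so does $s'$ because $\gamma$ is elementary. Appending $\tc$ to every value of $\sigma$ shows that $s'$ also satisfies \eqref{eq:types} in $(\sA,\tc)$. Lemma~\ref{lem:outer}, applied to $(\sA,\tc)$, now gives (iv).

Neither \eqref{eq:six} nor \eqref{eq:four} can be satisfied in $\Proj$, so (iv) implies (iii). Clearly (iii) implies (ii).

Finally, suppose that (i) fails, and let $\nu\colon S\to\{0,1\}$ be a pp-interpretation of $\sM$ in some $(\sA,\tc)$. Every $f\in\Pol(\sA,\tc)$ preserves $S$, the kernel of $\nu$, and the preimage of the relation of $\sM$. It thus induces a polymorphism of $\sM$, and this defines a clone homomorphism to $\Pol(\sM)=\Proj$. The induced operation is determined by the values of $f$ on two fixed representatives of the classes of $\nu$. So the homomorphism is continuous, and (ii) fails.
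\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For any three pp-formulas, there is a first-order sentence saying that, for some values of the parameters, they define the domain, the kernel and the relation of an interpretation of $\sM$. So condition (i) is invariant under elementary equivalence. If $\sA$ satisfies (i), then Lemma~\ref{lem:saturation} and Theorem~\ref{thm:main} give the second alternative.

Conversely, let $s,\alpha,\beta$ witness the second alternative in $\sB\succeq\sA$, and expand $\sB$ by their graphs. Their required properties, elementarity included, are expressed by a set of first-order sentences in the expanded signature. These properties therefore persist in a sufficiently saturated elementary extension of the expansion. By Theorem~\ref{thm:main}, the reduct of that extension to the original signature satisfies (i), and hence so does $\sA$. The last statement follows by applying the downward L\"owenheim--Skolem theorem to the expansion of $\sB$.
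\end{proof}

\section{Discussion}\label{sect:disc}

The pseudoloop statements have a form that mentions neither types nor saturation.

\begin{corollary}\label{cor:criterion}
An arbitrary structure $\sA$ pp-interprets all finite structures with parameters if and only if it pp-defines with parameters a digraph receiving a homomorphism from $\sD$, together with finitely many sets that separate this digraph.
\end{corollary}
\begin{proof}
If $\sA$ pp-interprets all finite structures with parameters, take the preimages of $\sK_3$ and of its three singletons under an interpretation of $(\sK_3,1,2,3)$. Conversely, the given formulas define a digraph without pseudoloops in a sufficiently saturated elementary extension of $(\sA,\tc)$, where $\tc$ lists the parameters. Apply Corollary~\ref{cor:directed} there, and transfer the interpretation back to $\sA$ as in the previous proof.
\end{proof}

In particular, it suffices to pp-define a graph that contains a triangle and is covered by finitely many independent pp-definable sets, with parameters allowed throughout. If the signature is finite, $\CSP(\sA,\tc)$ is then NP-hard for some $\tc$. If moreover every element is pp-definable, as in expansions of the integers with $1$ and the graph of addition, then $\CSP(\sA)$ itself is NP-hard.

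Corollary~\ref{cor:directed} also covers case (b) of the pseudoloop conjecture in \cite[Section~5]{BP16}, which concerns countable digraphs that contain $\sD$ and are invariant under an oligomorphic group. After adding all orbits of tuples as relations, the structure is $\omega$-categorical, and $x\le y$ holds exactly when $x$ and $y$ lie in the same orbit.

Three examples explain the form of Theorem~\ref{thm:main}.

\medskip\noindent\emph{Elementarity cannot be omitted from (v).}
The disjoint union of $\sK_3$ and a loop has constant polymorphisms, which satisfy \eqref{eq:six} and \eqref{eq:four}. Nevertheless it pp-defines its triangle with one parameter, so it fails (i) by Corollary~\ref{cor:criterion}.

\medskip\noindent\emph{The conditions need not pass to the core.}
The following graph is a variant of the atomless Boolean algebra example in \cite{BKOPP19}. Its vertices are the continuous maps from the Cantor space $C$ to $[3]$, and two of them are adjacent if they differ everywhere. It is countable and homomorphically equivalent to $\sK_3$. View a $d$-tuple of vertices as a map $C\to[3]^d$. Two tuples with the same image differ by a homeomorphism of $C$, and so lie in the same orbit. Hence the graph is $\omega$-categorical.

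Split $C$ into four clopen copies of itself, and let $s(f_1,\dots,f_4)$ be given by $f_i$ on the $i$-th copy. This is a polymorphism. When it is applied to tuples, the image of the result is the union of the images of the arguments. So $s$ satisfies \eqref{eq:types}, and $x\mapsto s(x,x,x,x)$ preserves all orbits and is elementary. The graph therefore satisfies (i)--(v), whereas its core $\sK_3$ satisfies none of them.

\medskip\noindent\emph{The saturation hypothesis cannot be omitted.}
By \cite{Kaz19}, no non-trivial single linear identity is satisfied by a term in every idempotent algebra with a Taylor term. So for $m\in\{4,6\}$ there is an idempotent variety with a Taylor term but no term satisfying $s(\tu)\approx s(\tv)$. Let $\sA$ consist of the free algebra of this variety on three generators, equipped with all its finitary invariant relations. On each finite set, a polymorphism of $\sA$ agrees with a term operation. Hence the identity is the only endomorphism, and every stabilizer contains the Taylor operation, so (iii) holds. A pseudo-Siggers polymorphism would satisfy $s(\tu)\approx s(\tv)$, and a term agreeing with it on the free generators would satisfy this identity in the whole variety. Thus (iv) and (v) fail in $\sA$, although they hold in its sufficiently saturated elementary extensions.

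\medskip
Pseudo-weak-near-unanimity operations cannot replace the pseudo-Siggers operations in Theorem~\ref{thm:main}, since this already fails for $\omega$-categorical cores \cite{BBKMP23}. We close with two questions. First, does Corollary~\ref{cor:criterion}, for arbitrary structures, remain true when $\sD$ is replaced by any loopless finite smooth digraph of algebraic length $1$? Second, for structures that are not cores, conditions (ii)--(v) refer to stabilizers or to elementary embeddings, and hence to the action of the clone on its domain. Do they depend only on $\Pol(\sA)$ as an abstract clone?

\begin{thebibliography}{BKOPP19}

\bibitem[BBKMP23]{BBKMP23} L.~Barto, B.~Bodor, M.~Kozik, A.~Mottet, and M.~Pinsker. Symmetries of structures that fail to interpret something finite. arXiv:2302.12112, 2023.

\bibitem[BKOPP19]{BKOPP19} L.~Barto, M.~Kompatscher, M.~Ol\v{s}\'ak, T.~V.~Pham, and M.~Pinsker. Equations in oligomorphic clones and the constraint satisfaction problem for $\omega$-categorical structures. \emph{J. Math. Log.} 19, 2019.

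\bibitem[BP16]{BP16} L.~Barto and M.~Pinsker. The algebraic dichotomy conjecture for infinite domain constraint satisfaction problems. \emph{Proc. LICS 2016}, 615--622. arXiv:1602.04353.

\bibitem[BP20]{BP20} L.~Barto and M.~Pinsker. Topology is irrelevant (in a dichotomy conjecture for infinite domain constraint satisfaction problems). \emph{SIAM J. Comput.} 49:365--393, 2020.

\bibitem[Bod21]{Bod21} M.~Bodirsky. \emph{Complexity of Infinite-Domain Constraint Satisfaction}. Cambridge University Press, 2021.

\bibitem[BHM12]{BHM12} M.~Bodirsky, M.~Hils, and B.~Martin. On the scope of the universal-algebraic approach to constraint satisfaction. \emph{Log. Methods Comput. Sci.} 8(3), 2012. arXiv:0909.5097.

\bibitem[BP15]{BP15} M.~Bodirsky and M.~Pinsker. Topological Birkhoff. \emph{Trans. Amer. Math. Soc.} 367:2527--2549, 2015.

\bibitem[BPP21]{BPP21} M.~Bodirsky, M.~Pinsker, and A.~Pongr\'acz. Projective clone homomorphisms. \emph{J. Symb. Log.} 86:148--161, 2021.

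\bibitem[BKNP25]{BKNP25} J.~Brunar, M.~Kozik, T.~Nagy, and M.~Pinsker. The sorrows of a smooth digraph: the first hardness criterion for infinite directed graph-colouring problems. \emph{Proc. LICS 2025}. arXiv:2501.17060.

\bibitem[Bul05]{Bul05} A.~Bulatov. $H$-coloring dichotomy revisited. \emph{Theoret. Comput. Sci.} 349:31--39, 2005.

\bibitem[Bul17]{Bul17} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. \emph{Proc. FOCS 2017}, 319--330.

\bibitem[GJP19]{GJP19} P.~Gillibert, J.~Jonu\v{s}as, and M.~Pinsker. Pseudo-loop conditions. \emph{Bull. Lond. Math. Soc.} 51, 2019. arXiv:1812.00396.

\bibitem[HE72]{HE72} C.~C.~Harner and R.~C.~Entringer. Arc colorings of digraphs. \emph{J. Combin. Theory Ser. B} 13:219--225, 1972.

\bibitem[HN90]{HN90} P.~Hell and J.~Ne\v{s}et\v{r}il. On the complexity of $H$-coloring. \emph{J. Combin. Theory Ser. B} 48:92--110, 1990.

\bibitem[Hod93]{Hod93} W.~Hodges. \emph{Model Theory}. Cambridge University Press, 1993.

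\bibitem[KP26]{KP26} L.~Karl and M.~Pinsker. Automatic continuity for projective clone homomorphisms. arXiv:2611.14490, 2026.

\bibitem[Kaz19]{Kaz19} A.~Kazda. Taylor term does not imply any nontrivial linear one-equality Maltsev condition. \emph{Algebra Universalis} 80, 2019. arXiv:1706.01147.

\bibitem[KMM14]{KMM14} K.~Kearnes, P.~Markovi\'c, and R.~McKenzie. Optimal strong Mal'cev conditions for omitting type~1 in locally finite varieties. \emph{Algebra Universalis} 72:91--100, 2014.

\bibitem[Ol\v{s}17]{Ols17} M.~Ol\v{s}\'ak. The weakest nontrivial idempotent equations. \emph{Bull. Lond. Math. Soc.} 49:1028--1047, 2017.

\bibitem[Ol\v{s}20]{Ols20} M.~Ol\v{s}\'ak. Loop conditions for strongly connected digraphs. \emph{Internat. J. Algebra Comput.} 30, 2020. arXiv:1810.03177.

\bibitem[PR81]{PR81} S.~Poljak and V.~R\"odl. On the arc-chromatic number of a digraph. \emph{J. Combin. Theory Ser. B} 31:190--198, 1981.

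\bibitem[Sig10]{Sig10} M.~H.~Siggers. A strong Mal'cev condition for locally finite varieties omitting the unary type. \emph{Algebra Universalis} 64:15--20, 2010.

\bibitem[Zhu20]{Zhu20} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67(5), Article~30, 2020.

\end{thebibliography}

\end{document}
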